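# On Slab Priors and Efficient Algorithms for Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear bandits have been approached in two ways. Posterior and exponential-weights methods need no assumption on the arms, but are not known to run in polynomial time. Lasso-type methods are efficient, but rely on well-conditioned features. We show that the Gaussian slab of the spike-and-slab prior allows both properties at once. For an arbitrary sequence of covariates and an arbitrary support of size $s$, we give a polynomial-time online predictor whose cumulated squared error is $d^{\eta}\,\mathrm{poly}(s,\log n)$, for any $\eta>0$ and most values of the non-zero coefficients. From it we derive a polynomial-time bandit policy. On any sequence of $K$ arms with binary features, or with real features and one intercept per arm, its frequentist regret is $d^{\eta}\,\mathrm{poly}(s,\log n)\sqrt{Kn}$ outside a set of parameters of small prior mass. No eigenvalue, diversity or distributional condition is placed on the arms. The exponent $1/2$ cannot be improved, and Bayes-UCB with the exact spike-and-slab posterior can have linear regret in the same setting.

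## 1 Introduction

In a sparse linear bandit, only a few of many features influence the reward, and one hopes for a regret that is almost independent of the dimension. This is known to be statistically possible. The question addressed here is whether it can be achieved in polynomial time when nothing is assumed about correlations between features.

At round $t=1,\dots,n$, an agent is shown arms $U_{t,1},\dots,U_{t,K}\in[-1,1]^d$. It chooses an arm $I_t$ and receives $U_{t,I_t}'\theta+\xi_t$, where the $\xi_t$ are independent standard Gaussian variables. The sequence of arms is arbitrary. It is fixed before the game and revealed one round at a time. The frequentist regret is

$$R_n(\theta)=\mathbb E_\theta\Big[\sum_{t=1}^n \Big(\max_a U_{t,a}'\theta-U_{t,I_t}'\theta\Big)\Big].$$

For sparse $\theta$ and fixed arms, Kaufmann, Cappé and Garivier [13] proposed to run Bayes-UCB with the spike-and-slab prior

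$$\theta_j\sim(1-p)\,\delta_0+p\,\mathcal N(0,\kappa^2),\tag{1}$$

approximating the posterior by Gibbs sampling. They supported the proposal by an experiment, and gave no bound on its regret or running time. We pursue their goal of a tractable policy that is derived from (1) and judged by $R_n(\theta)$.

Without computational constraints, much is known. Gerchinovitz's online predictor [11] has a regret that is linear in the sparsity $s$ and logarithmic in $n$ and $d$. It yields a bandit regret $\tilde O(\sqrt{sdn})$ for general arm sets [1], and $\tilde O(\sqrt{Ksn})$ through the reduction of Foster and Rakhlin [10]. No polynomial-time implementation of it is known. Replacing it by exponentiated gradient [14] gives an efficient policy with regret of order $n^{3/4}$.

Better rates with a mild dependence on $d$ have been obtained under eigenvalue or compatibility conditions on the arms [2, 6, 12, 18], or when fresh noise is added to the arms at every round [19]. The polynomial-time sampler of [15] for the posterior of (1) needs a restricted isometry condition. In batch regression, Chandrasekaran, Meka and Stavropoulos [7] recently removed such conditions for uniformly random supports, with an average squared error of order $n^{-1/2}$. For worst-case parameters the batch problem is open, and it is hard for estimators with a sparse output [22]. A batch guarantee would in any case not settle our problem, since efficient batch learning does not in general imply efficient prediction of an adversarial sequence [4].

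We use only the slab in (1). Let $S\subset\{1,\dots,d\}$ have at most $s$ elements, let $\theta^0\in[-1,1]^S$ and let $\kappa\in(0,1]$. The *slab distribution* $\Pi$ is the law under which

$$\theta_j=0\ \ (j\notin S),\qquad \theta_j\sim\mathcal N(\theta^0_j,\kappa^2)\ \text{ independently}\ \ (j\in S).\tag{2}$$

The agent knows $s$ and $\kappa$, but neither $S$ nor $\theta^0$. An adversary may choose $S$, $\theta^0$ and the arms together, as in smoothed analysis [20]. The prior (1) is a mixture of slab distributions.

Section 2 presents an online predictor and a bandit policy built on it. Section 3 states their guarantees, which are proved in the appendices. In Section 4 we show that Bayes-UCB cannot satisfy a comparable bound, and that no policy can improve the exponent of $n$.

## 2 The Probe-Ridge algorithm

We explain the idea before giving the details. Consider online regression: a covariate $x_t\in[-1,1]^d$ is revealed, the learner predicts $x_t'\theta$, and it then observes $y_t=x_t'\theta+\xi_t$.

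Ridge regression with prior variances $w_j$ predicts well if the weights $w_j$ are concentrated on $S$. It is natural to raise $w_j$ when the $j$-th column of the design is correlated with the ridge residual. On an ill-conditioned design this can stall, because the columns in $S$ may nearly cancel in the residual. For fixed weights, the slab makes cancellation unlikely. Learned weights, however, depend on $\theta$, and may be precisely those for which cancellation occurs.

We therefore let the weights depend on the labels only through noisy linear measurements, and we record how much these reveal about each coefficient. The analysis shows that a coefficient in $S$ cannot be revealed accurately unless its weight grows much faster. Since the total weight stays bounded, the coefficients remain random enough throughout the game.

Several ingredients are borrowed. Reweighted ridge regression is the basis of sparse Bayesian learning [21]. Multiplicative promotion goes back to Littlestone [16] and Clarkson [8]. Adding noise in order to reuse randomness is the principle of adaptive data analysis [9].

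**Parameters.** Given $\tau\ge10^6$ and $\delta\in(0,1/2]$, set

$$g=400\tau^2,\qquad \beta=\frac1{\log_2 g},\qquad\alpha=\frac\beta{80},\qquad\Lambda=e^{\sqrt\tau},\qquad B=s\Big(1+\sqrt{2\log(2s/\delta)}\Big),$$

$$Q=\frac{\Lambda\log^2(3nd)}{\kappa^4}\Big(\frac{3s\,d^{1/\sqrt\tau}}{\delta}\Big)^{25/\alpha},\qquad k=\Big\lfloor\frac{4\log(Qd/\delta)}\tau\Big\rfloor+1,\qquad\sigma=Q^2,\qquad D=Q^9.\tag{3}$$

Each coordinate $j$ has a *score* $N_j$, initially $0$, and an *exposure* $P_j$, initially $\kappa^{-2}$. These are never reset.

**Phases and predictions.** The rounds are grouped into phases. At the start of a phase, earlier observations are discarded, the active set is $\mathcal A=\{1,\dots,d\}$, and the weights are frozen at

$$w_j=D\,\Lambda^{N_j}\Big/\sum_i\Lambda^{N_i}.$$

Let $X$, $y$ and $\xi$ be the design, labels and noise of the current phase, and let $X_j$ be the $j$-th column of $X$. Define

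$$H=\Big(I+\sum_{j\in\mathcal A}w_jX_jX_j'\Big)^{-1}.$$

Vectors and matrices from earlier rounds are padded with zeros when needed.

When $x_t$ arrives, it is appended to $X$. Then, as long as some $j\in\mathcal A$ has $X_j'HX_j>\sigma^2Q$, the smallest such $j$ is removed from $\mathcal A$. With the resulting active set, let $b_t$ attain

$$\lambda_t=\min_b\Big\{\|b\|^2+\sum_{j\in\mathcal A}w_j(x_{tj}-b'X_j)^2\Big\},\tag{4}$$

where $b$ is indexed by the earlier rounds of the phase. The prediction $\hat y_t$ is the ridge prediction $b_t'y$, clipped to $[-B,B]$.

**Probes.** Appending a row and removing an index each increase $H$ by a matrix $vv'$. For a removal this is the Sherman–Morrison formula. For a row, the Schur complement formula gives

$$v=(-b,1)/\sqrt{1+\lambda},\tag{5}$$

where $b$ and $\lambda$ solve (4) for the active set at that moment. Each such update is split into $n$ identical *probes* $v/\sqrt n$. The probes $v_1,v_2,\dots$ of a phase thus satisfy $\sum_uv_uv_u'=H\preceq I$ at the end of each update.

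Once $y_t$ is known, the probes of round $t$ are measured in order. Measuring $v_u$ means drawing a fresh $\nu_u\sim\mathcal N(0,1)$ and setting

$$z_u=v_u'y/\sigma+\nu_u,\qquad a_{uj}=v_u'X_j/\sigma,\qquad P_j\leftarrow P_j+a_{uj}^2\quad\text{for all }j.$$

Since $\|v_u\|^2\le1/n$ and $\|X_j\|^2\le n$, we have $a_{uj}^2\le1$.

**Tests.** For a coordinate $j$, the *energy* of a block of consecutive probes is $E=\sum_ua_{uj}^2$. The block is *full* if $E\ge gP$, where $P$ is the value of $P_j$ when the block began. A full block is a *success* if

$$\Big|\sum_ua_{uj}z_u\Big|\ge\tau\sqrt E.\tag{6}$$

A success is *counted*, meaning that $N_j$ increases by one, if $P_j\le Q$ at the end of the block.

Each coordinate divides the probes of a phase into its own *live blocks*, closing each block as soon as it is full. The phase stops after the first probe at which some score has risen by $k$ during the phase. Its remaining probes are discarded.

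**Replay.** When a phase stops, we draw $\omega\ge1$ with $\mathbb P(\omega>x)=x^{-\beta}$. Every probe measured in the phase is measured again, with $\sqrt\omega\,v_u$ in place of $v_u$ and with fresh noise. For each coordinate the whole replay forms one block, which is tested if it is full. For notational convenience, the last phase also ends with a replay.

**Algorithm 1** Probe-Ridge

```
Require: n, s, κ, δ, τ
set N_j = 0 and P_j = 1/κ² for all j, and open a phase
for t = 1 to n do
    append x_t to X
    while some j in A has X_j' H X_j > σ² Q do remove j from A
    predict b_t' y clipped to [-B, B], then observe y_t
    for each probe of round t do
        measure it and test the live blocks that become full
        if some score has risen by k in this phase then
            replay the phase, open a new phase, go to round t+1
    end for
end for
```

**The bandit policy.** *Probe-Greedy* has an exploration rate $\varepsilon_0$ and keeps $m=2\lceil\log_2n\rceil+1$ copies of Algorithm 1. At each round:

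- With probability $\varepsilon_0$, it plays a uniformly chosen arm and gives the observation to one uniformly chosen copy.
- Otherwise, each copy reports, without changing its state, what it would predict for each arm. The policy plays the arm with the largest median prediction.

Both algorithms use a number of real operations and random draws bounded by a fixed polynomial in $n$, $d$ and $K$. This polynomial does not depend on $s$, $\kappa$, $\delta$ or $\tau$.

## 3 Analysis for arbitrary sequences of arms

For $\Delta\in(0,1]$, call the arms *$\Delta$-separated* if any two arms of the same round either coincide on $S$ or differ by at least $\Delta$ in some coordinate of $S$. This holds with $\Delta=1$ for every sequence of arms in $\{-1,0,1\}^d$. It also holds with $\Delta=1$ for arbitrary real features when each of the $K$ arms has its own intercept among the coordinates in $S$.

In both theorems, $n\ge3$, $\delta\in(0,1/2]$, $\Pi$ is any slab distribution (2), and

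$$\Gamma=d^{\eta}\Big(\frac{s\log n}{\kappa\delta}\Big)^{C(\eta)},$$

where $C(\eta)$ depends only on $\eta$.

**Theorem 1** *Let $\eta>0$ and $K\le n$, and fix any sequence of arms. Probe-Greedy can be tuned, using only $n,d,K,s,\kappa,\delta,\eta$, so that the following bounds hold for all $\theta$ outside a set of $\Pi$-measure $\delta$.*

*(i) If the arms are $\Delta$-separated and $\varepsilon_0=(K/n)^{1/2}$, then*

$$R_n(\theta)\le\frac{\Gamma}{\Delta^2}\sqrt{Kn}.$$

*(ii) For arbitrary arms and $\varepsilon_0=(K/n)^{1/3}$, one has $R_n(\theta)\le\Gamma K^{1/3}n^{2/3}$.*

Suppose for instance that the features are binary, that $d$ is polynomial in $n$, and that $s$, $1/\kappa$ and $1/\delta$ are $n^{o(1)}$. The regret is then $\sqrt K\,n^{1/2+o(1)}$. The theorem also applies to the prior (1), with $s=\lceil pd/\delta\rceil$ and an exceptional set of mass $2\delta$: condition on the support and use Markov's inequality for its size.

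Theorem 1 rests on a result for the full-information problem.

**Theorem 2** *For any $\eta>0$, there is a choice of $\tau$ such that, for every fixed sequence $x_1,\dots,x_n\in[-1,1]^d$, Algorithm 1 satisfies*

$$\sum_{t=1}^n(\hat y_t-x_t'\theta)^2\le\Gamma$$

*with probability at least $1-4\delta$ over $\theta\sim\Pi$, the noise and the algorithm's own draws.*

For comparison, the bound given by exponentiated gradient grows like $\sqrt n$. An explicit form of Theorem 2 is proved in Appendix B. Its main ingredient is the following comparison of exposure with score.

Call *checkpoints* of $j$ the ends of its full live blocks and the ends of the replays. Let $N_j^*$ be the number of successes of $j$ so far, whether counted or not.

**Lemma 1** *With probability at least $1-\delta$, for every $j\in S$ and at every checkpoint of $j$,*

$$P_j^{\alpha}<\frac{2s}\delta\,\kappa^{-2\alpha}\,20^{N_j^*}.$$

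Each success therefore pays for a factor $20^{1/\alpha}$ in exposure, which is polynomial in $\tau$. A counted success multiplies the unnormalized weight by $e^{\sqrt\tau}$. The unnormalized weights start with total $d$ and this total grows little, so the exposure stays below a small power of $d$.

The replay is what makes the lemma work. Without it, a coordinate might end phase after phase in the middle of a block, and its exposure would grow geometrically without ever being tested. Because $\log\omega$ is memoryless, the chance of being tested in a replay dominates the expected increase of $P_j^\alpha$ in relative terms, however small both are. Exponential shifts are used in a similar way in graph decomposition [17]. As a result, Lemma 1 does not depend on the number of phases.

## 4 Two examples

The two examples use $K=2$, binary features, and the prior (1) with $\kappa=1$ and constant expected sparsity. Theorem 1(i) applies to both.

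In each, $u$ is the indicator vector of $\lfloor1/p\rfloor$ coordinates, $p\le1/2$, and $A=\{-1\le u'\theta\le-1/2\}$. With probability at least $1/(2e)$ exactly one of these coordinates is non-zero, which gives $\mathbb P(A)\ge1/40$.

### 4.1 Bayes-UCB can have linear regret

Let $n\ge3000$, $d=2n$ and $p=3000/d$, with $u$ supported on the last $n$ coordinates. Take $U_{t,1}=e_t+u$ and $U_{t,2}=0$. Bayes-UCB plays the arm with the largest posterior quantile of order $1-1/(t(\log n)^c)$, where $c\ge0$. It therefore plays arm 1 whenever the posterior probability that this arm has positive mean exceeds $1/t$.

Let $\pi_t$ be the posterior probability of $A$ before round $t$. Then $\mathbb P(A,\pi_t<1/80)\le1/80$, so $\mathbb P(A,\pi_t\ge1/80)\ge1/80$. The coordinate $\theta_t$ is independent of $u'\theta$ and of the past. When $\pi_t\ge1/80$ and $t>n/2$, arm 1 thus has positive mean with posterior probability at least $\pi_t\,\mathbb P(\theta_t>1)>1/t$.

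On $A\cap\{\theta_t=0\}$, playing arm 1 costs at least $1/2$. The expected number of such plays under the prior is therefore at least $n/320$. As this number never exceeds $n$, we get $R_n(\theta)\ge n/1280$ on a set of prior mass at least $1/640$.

### 4.2 The exponent 1/2 is optimal

Let $M=\lfloor\sqrt n\rfloor\ge2$, $d=2M$ and $p=1/M$, with $u$ supported on the last $M$ coordinates. Take $U_{t,1}=e_{j_t}+u$ and $U_{t,2}=0$, where $j_t$ cycles through $1,\dots,M$. Fix any policy, and any value of the last $M$ coordinates for which $A$ holds.

The first $M$ coordinates all vanish with probability at least $1/4$. For that parameter, let $q_j$ be the probability that arm 1 is ever played in a round with $j_t=j$. If $\sum_jq_j\ge M/4$, the regret at that parameter is at least $M/8$.

Otherwise, at least $M/2$ indices have $q_j\le1/2$. Suppose that one of them has $\theta_j\ge2$ and that the other first $M$ coordinates vanish. This event has prior probability bounded below by an absolute constant. The observations have the same law as before until arm 1 is played with $j_t=j$. With probability at least $1/2$ this never happens, so the regret is at least $M/2$.

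Every policy thus has $R_n(\theta)\ge\lfloor\sqrt n\rfloor/8$ on a set of constant prior mass.

## 5 Conclusion

A Gaussian slab on the non-zero coefficients is enough for polynomial-time sparse prediction of arbitrary covariate sequences, with error $d^\eta\,\mathrm{poly}(s,\log n)$. It also gives square-root bandit regret on arbitrary separated arms.

The result has limits. The exponent $C(\eta)$ is very large, so the algorithm establishes feasibility and is not meant for practical use. The arms may not react to the agent's actions. The exceptional set depends on the sequence of arms, and its mass enters the bound polynomially. It remains open whether $\sqrt n$ regret is achievable in polynomial time without separation, and whether $d^\eta$ can be replaced by a power of $\log d$.

## A Proof of Lemma 1

At any stage, let $\mathcal G$ be the $\sigma$-field generated by the whole noise sequence $(\xi_t)$ and by the variables $z_u$ and $\omega$ drawn so far. Each probe is determined by the covariates and by the earlier values of $z$ and $\omega$. Moreover

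$$z_u-v_u'\xi/\sigma=\sum_{j\in S}a_{uj}\theta_j+\nu_u.$$

By Bayes' rule, at any stopping time, $\theta_S$ is Gaussian given $\mathcal G$, with precision matrix $\kappa^{-2}I+\sum_ua_{u,S}a_{u,S}'$. The diagonal entries of this matrix are the exposures. Hence, for $j\in S$,

$$\text{given }\mathcal G\text{ and }(\theta_i)_{i\ne j},\quad\theta_j\text{ has a density bounded by }\sqrt{P_j/2\pi}.\tag{7}$$

Call the *script* of a phase the sequence of probes that it would produce up to the horizon if it never stopped. The script depends only on the frozen weights and on the covariates, so it is determined when the phase begins.

Fix $j\in S$.

**Study of a full block.** Consider a full block whose probes are determined when it begins, at exposure $P$. The sum in (6) equals $E\theta_j$ plus a function of $\xi$, of the other coordinates and of the fresh variables $\nu_u$. By (7), the test fails with conditional probability at most

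$$\frac{2\tau\sqrt E}{E}\sqrt{\frac P{2\pi}}\le\frac\tau{\sqrt g}=\frac1{20}.$$

If $\chi$ is the indicator of success, it follows that

$$\mathbb E[20^{-\chi}\mid\mathcal G]\le1/10.\tag{8}$$

This applies to a full replay once $\omega$ has been drawn. It also applies to a live block continued along the script until it is full, regardless of whether the phase stops earlier.

**Study of the end of a phase.** When the phase stops, let $\rho\in[0,1)$ be the energy of $j$ over all the probes measured in the phase, divided by the current exposure. The replay multiplies $P_j$ by $1+\omega\rho$. It is full with probability $(\rho/g)^\beta=\rho^\beta/2$. In addition,

$$\mathbb E(1+\omega\rho)^\alpha-1\le\alpha\rho^\beta\int_0^\infty(1+x)^{\alpha-1}x^{-\beta}dx\le\alpha\rho^\beta\Big(\frac1{1-\beta}+\frac1{\beta-\alpha}\Big)\le\frac{\rho^\beta}{20}.$$

By (8), the replay multiplies $P_j^\alpha20^{-N_j^*}$ by a factor whose conditional mean is at most

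$$1+\frac{\rho^\beta}{20}-\frac9{10}\cdot\frac{\rho^\beta}2=1-0.4\rho^\beta.$$

Since $a_{uj}^2\le1\le P_j$, any live block, full or not, multiplies $P_j^\alpha$ by at most $(g+2)^\alpha\le2^{1/40}<1.02$.

The last, unfinished live block multiplies $P_j^\alpha$ by at most $1+0.04\rho^\beta$. For $\rho>1/2$ this follows from the bound $1.02$. For $\rho\le1/2$, the factor is at most $(1-\rho)^{-\alpha}\le1+2\alpha\rho$.

The unfinished block and the replay together thus contribute a factor with conditional mean at most $1-0.36\rho^\beta\le1$. If the phase contains a full live block of $j$, then $\rho\ge g/(g+1)$, so $\rho^\beta\ge0.7$ and this mean is at most $3/4$.

**Conclusion.** Let $V=hP_j^\alpha20^{-N_j^*}$, where $h=1$ between phases and $h=0.9$ at the end of a full live block. We check that $V$ is a supermartingale along the checkpoints of $j$.

From the start of a phase there are two possibilities. If a live block is completed, $V$ is multiplied by at most $0.9\times1.02<1$. If the phase stops first, the factor has mean at most one, conditionally on the history at the stop.

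From the end of a full live block, the same two possibilities and (8) give a mean factor of at most

$$\frac{1.02}{10}+\frac{3/4}{0.9}<1.$$

The initial value of $V$ is $\kappa^{-2\alpha}$. By the maximal inequality, $V$ stays below $(s/\delta)\kappa^{-2\alpha}$ with probability at least $1-\delta/s$. A union bound over $S$ completes the proof. □

## B Proof of Theorem 2

Define the error bar

$$r_t=\min\Big\{2B,\ B\max_{j\in S}|x_{tj}-b_t'X_j|+|b_t'\xi|\Big\}.$$

If $\|\theta\|_1\le B$, then $|\hat y_t-x_t'\theta|\le r_t$. We prove the following stronger statement: for any fixed sequence of at most $n$ covariates, with probability at least $1-4\delta$,

$$\|\theta\|_1\le B,\qquad\max_{j\in S}P_j\le Q\ \text{ at all times},\qquad\sum_tr_t^2\le Q^{18}.\tag{9}$$

Let $L=\log(3nd/\delta)$. The definitions (3) give

$$10^6sB^2L^2\le Q,\qquad 1/\delta\le Q,\qquad\Lambda\le Q,\qquad\Lambda^k\le Q^2,\qquad24/\tau\le\alpha/2.\tag{10}$$

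A Gaussian tail bound gives $\|\theta\|_1\le B$ with probability at least $1-\delta$. We need two further events.

Call a counted success *spurious* if $|\sum_ua_{uj}\nu_u|\ge\tau\sqrt E/2$ on its block, and *genuine* otherwise.

**Lemma 2** *With probability at least $1-\delta$, every coordinate has fewer than $k$ spurious successes in the whole run.*

**Proof of Lemma 2** Condition on $\theta$ and $\xi$, and fix $j$. To each live block, finished or not, that begins at exposure $P$, associate the factor

$$\cosh\Big(\frac{\sum_ua_{uj}\nu_u}{\sqrt{gP}}\Big)\exp\Big(-\frac E{2gP}\Big).$$

To each full replay associate $\cosh(\sum_ua_{uj}\nu_u/\sqrt E)\,e^{-1/2}$. The running product of these factors is a nonnegative martingale with mean one.

We have $x/(2g)\le\log(1+x)$ on $[0,g+1]$, and $1/2\le\log(1+g)$. The product of the exponential terms is therefore at least $1/P_j$. A spurious success contributes a hyperbolic cosine of at least $e^{\tau/4}$.

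At the $k$-th spurious success, the martingale would be at least $e^{k\tau/4}/Q>d/\delta$. The maximal inequality and a union bound over $j$ give the claim. □

**Lemma 3** *With probability at least $1-\delta$, in every phase, for every $j$, every interval $\mathcal I$ of the script and every round $t$,*

$$\Big|\sum_{u\in\mathcal I}a_{uj}v_u'\xi\Big|\le4\Big(L\sum_{u\in\mathcal I}a_{uj}^2\Big)^{1/2},\qquad|b_t'\xi|\le4\sqrt L\,\|b_t\|.$$

**Proof of Lemma 3** The script and the vectors $b_t$ are determined when the phase begins, and the noise of the phase is independent of that past. Since $\sum_uv_uv_u'\preceq I$, we have $\|\sum_{\mathcal I}a_{uj}v_u\|^2\le\sum_{\mathcal I}a_{uj}^2$. Each inequality thus fails with conditional probability at most $2e^{-8L}$. There are at most $n$ phases, and a script has at most $2n^2d$ probes, so there are at most $5n^5d^3$ inequalities. □

From now on, assume that $\|\theta\|_1\le B$ and that the events of Lemmas 1, 2 and 3 hold. Call a phase *regular* if $\max_{j\in S}P_j\le Q$ at the end of its replay.

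**Study of a regular phase.** Consider a regular phase that stops because some score has risen by $k$. In this paragraph, $u$ ranges over the probes measured before the replay. Set

$$\phi_u=\sum_{j\in S}a_{uj}\theta_j,\qquad\ell_j=\sum_ua_{uj}^2.$$

Then $\|\phi\|^2\le B^2\max_{j\in S}\ell_j\le B^2Q$.

For a genuine success on a live block $\mathcal I$, Lemma 3 gives

$$\Big|\sum_{u\in\mathcal I}a_{uj}\phi_u\Big|\ge\Big(\frac\tau2-\frac{4\sqrt L}\sigma\Big)\sqrt E\ge\sqrt E\ge1.$$

By Lemma 2, the coordinate that stops the phase has at least one such success. The Cauchy–Schwarz inequality then gives $\|\phi\|\ge1$, so that

$$\max_{j\in S}\ell_j\ge B^{-2}.$$

This has two consequences.

- There are at most $sB^2Q\le Q^2-1$ such phases, since the exposures in $S$ sum to at most $sQ$.
- The replay factor satisfies $\omega\le B^2Q\le Q^2$, since $\omega\ell_j\le Q$ for $j\in S$.

For a genuine success in the replay, $E=\omega\ell_j$. By Lemma 3, the contribution of $\xi$ to (6) is at most $4\sqrt{L\omega E}/\sigma\le\sqrt E$. Hence $\omega|\sum_ua_{uj}\phi_u|\ge1$.

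Let $F$ be the set of coordinates with a genuine success in this phase. We have shown that each $j\in F$ has an interval $\mathcal I_j$ of probes such that

$$\Big|\sum_{u\in\mathcal I_j}a_{uj}\phi_u\Big|\ge Q^{-2},\tag{11}$$

and such that $P_j\le Q$ at the end of $\mathcal I_j$.

We now bound the weight of $F$. Let $\mathcal J$ be any interval of measured probes. Let $H$ and $\mathcal A$ be the matrix and the active set at the end of the update containing its last probe. An index is removed only after its energy in the earlier updates has exceeded $Q$. Therefore every $j$ with $P_j\le Q$ at the end of $\mathcal J$ belongs to $\mathcal A$. Put $f=\sum_{\mathcal J}\phi_uv_u$. Since $\sum_{\mathcal J}v_uv_u'\preceq H$,

$$\sum_{j\in\mathcal A}w_j\Big(\sum_{u\in\mathcal J}a_{uj}\phi_u\Big)^2=\frac1{\sigma^2}\sum_{j\in\mathcal A}w_j(X_j'f)^2\le\frac{f'H^{-1}f}{\sigma^2}\le\frac1{\sigma^2}\sum_{u\in\mathcal J}\phi_u^2.\tag{12}$$

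Dyadic intervals of probes have at most $3L$ possible lengths. Each $\mathcal I_j$ is a disjoint union of at most $6L$ of them. By (11), Cauchy–Schwarz, and (12) summed over the dyadic intervals,

$$Q^{-4}\sum_{j\in F}w_j\le18L^2\|\phi\|^2/\sigma^2.$$

As $\sigma=Q^2$, this gives

$$\sum_{j\in F}w_j\le18L^2B^2Q\le Q^2.\tag{13}$$

**Study of the scores.** We show by induction that every phase is regular. Suppose that all phases before the current one are regular.

Let $\bar N_j$ count the genuine successes of $j$, and let $W=\sum_j\Lambda^{\bar N_j}$, which starts at $d$. Lemma 2 gives $\sum_j\Lambda^{N_j}\le\Lambda^kW$. By (13), at the start of each earlier phase,

$$\sum_{j\in F}\Lambda^{\bar N_j}\le\frac{Q^2}D\Lambda^kW.$$

A score rises by at most $k+1$ in a phase. Each earlier phase therefore multiplies $W$ by at most $1+Q^2\Lambda^{2k+1}/D\le1+Q^{-2}$. There are fewer than $Q^2$ of them, so $W\le ed$ at the start of the current phase. At that time,

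$$N_j\le k+\log(ed)/\sqrt\tau\qquad\text{for all }j.$$

Suppose that the current phase is not regular. Choose $j\in S$ whose exposure exceeds $Q$, and consider its first checkpoint with $P_j>Q$. All its earlier successes were counted, and at most $k$ of them belong to the current phase. Hence $N_j^*\le2k+1+\log(ed)/\sqrt\tau$ at this checkpoint. Since $\log20<3$, Lemma 1 gives

$$\alpha\log Q<\log\frac{2s}\delta+2\alpha\log\frac1\kappa+6k+3+\frac{3\log(ed)}{\sqrt\tau}.$$

By (3) and (10),

$$6k\le\frac\alpha2\log Q+\frac{\log d}{\sqrt\tau}+\log\frac1\delta+6.$$

It follows that

$$\frac\alpha2\log Q<2\log\frac{2s}\delta+10+\frac{4\log d}{\sqrt\tau}+2\alpha\log\frac1\kappa.$$

By (3), the left-hand side is at least $12.5\big(\log(3s/\delta)+(\log d)/\sqrt\tau\big)+2\alpha\log(1/\kappa)$, a contradiction. So all phases are regular, and there are at most $Q^2$ of them.

**Study of the prediction error.** Fix a phase. Its last round contributes at most $4B^2$ to $\sum_tr_t^2$. The sums below run over its other rounds, whose probes have all been measured.

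The matrix $H$ at the end of round $t$ can also be obtained by first making the removals of that round and then appending the row. Removals increase $H$, and the row then adds the term (5) built from $b_t$ and $\lambda_t$. By regularity, for $j\in S$,

$$\sum_t\frac{(x_{tj}-b_t'X_j)^2}{1+\lambda_t}\le\sigma^2Q=Q^5.\tag{14}$$

With the same order of operations, follow $\log\det H^{-1}$. It starts at zero, and appending row $t$ increases it by $\log(1+\lambda_t)$.

Removing a set $T$ decreases it by $-\sum_i\log(1-\mu_i)$, where the $\mu_i$ are the eigenvalues of $H^{1/2}\big(\sum_{j\in T}w_jX_jX_j'\big)H^{1/2}$. The matrix $H^{-1}$ lies between $I$ and $(1+nD)I$ both before and after the removal. Hence $0\le\mu_i\le1-(1+nD)^{-1}$, and by convexity

$$-\log(1-\mu_i)\le\big(1+\log(1+nD)\big)\mu_i\le Q\mu_i.$$

At the end of the previous round, every active index satisfied $X_j'HX_j\le Q^5$. The decrease is therefore at most $Q^6\sum_{j\in T}w_j$. Removing all the remaining indices at the end brings the log-determinant back to zero, so

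$$\sum_t\log(1+\lambda_t)\le Q^6D=Q^{15}.\tag{15}$$

By (15), at most $2Q^{15}$ rounds have $\lambda_t>1$. On the other rounds, $\|b_t\|^2\le\lambda_t\le2\log(1+\lambda_t)$. By (14), (15) and Lemma 3, the whole phase contributes to $\sum_tr_t^2$ at most

$$4B^2+8B^2Q^{15}+4sB^2Q^5+64LQ^{15}\le Q^{16}.$$

**Conclusion.** Summing over the phases proves (9).

Since $1/\alpha$ is logarithmic in $\tau$, we can choose $\tau=\tau(\eta)$ with $23\cdot25/(\alpha\sqrt\tau)\le\eta/2$. The powers of $\log d$ are absorbed by a factor $d^{\eta/2}$, and $s\log n/(\kappa\delta)\ge2$ absorbs the constants. Thus

$$Q^{23}\le\Gamma\tag{16}$$

for a suitable $C(\eta)$. This proves Theorem 2. □

## C Proof of Theorem 1

Take $\tau$ as in (16), and put $\varepsilon=\varepsilon_0/m\le1/2$. We prove the theorem with an exceptional set of mass $2^{23}\delta$. Running the policy with $2^{-23}\delta$ in place of $\delta$ then gives the statement, after enlarging $C(\eta)$.

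**Study of one copy.** The exploration decisions are independent of $\theta$ and of the noise. Conditionally on them, each copy receives a fixed sequence of covariates, so (9) applies to it.

For one copy, let $\mathcal G_{t-1}$ be generated by the rounds and arms it has received before round $t$, their noise variables, and its variables $z_u$ and $\omega$ so far. The argument for (7) applies unchanged to this $\sigma$-field.

Let $\bar r_t$ be the largest of the error bars that the copy would have if it received $U_{t,1},\dots,U_{t,K}$ respectively. It is $\mathcal G_{t-1}$-measurable. The *gap* of an arm is the difference between the best mean of the round and its own mean. Let $\gamma_t$ be the largest gap at round $t$ that does not exceed $2\bar r_t$.

Let $T$ be the first round after which the copy has $\max_{j\in S}P_j>Q$ or has accumulated squared error bars above $Q^{18}$. Set $T=n$ if there is no such round. At each round, each arm is given to the copy with probability $\varepsilon/K$. Therefore

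$$\mathbb E\sum_{t\le T}\bar r_t^{\,2}\le\frac K\varepsilon\big(Q^{18}+4B^2\big)\le\frac{2KQ^{18}}\varepsilon.\tag{17}$$

Assume that the arms are $\Delta$-separated. Let $G(\theta)=\max_aU_{t,a}'\theta$ and $h=4\bar r_t/\Delta$, and define

$$D_j=G(\theta+he_j)+G(\theta-he_j)-2G(\theta)\ge0.$$

If $\gamma_t>0$, an arm with gap $\gamma_t$ differs from a best arm by at least $\Delta$ in some coordinate $j\in S$. Using these two arms to bound $G(\theta\pm he_j)$ from below gives $D_j\ge h\Delta-\gamma_t\ge\gamma_t$. Thus $\gamma_t\le\sum_{j\in S}D_j$.

As a function of $\theta_j$, $G$ is convex with slopes in $[-1,1]$, so $\int D_j\,d\theta_j\le2h^2$. By (7), on $\{t\le T\}$,

$$\mathbb E[\gamma_t\mid\mathcal G_{t-1}]\le16s\sqrt Q\;\bar r_t^{\,2}/\Delta^2.$$

Without separation, we use $\gamma_t\le2\bar r_t$ and Cauchy–Schwarz instead. In the two cases, (17) gives $\mathbb E\sum_{t\le T}\gamma_t\le Q^{20}Z$, where

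$$Z=\frac K{\varepsilon\Delta^2}\ \text{ in case (i)},\qquad Z=\sqrt{\frac{nK}\varepsilon}\ \text{ in case (ii)}.$$

Call the copy *good* if $\|\theta\|_1\le B$ and $\sum_{t\le n}\gamma_t\le Q^{21}Z$. On the event (9) we have $T=n$. By Markov's inequality and $1/Q\le\delta$, the copy is good with probability at least $1-5\delta$.

A second use of Markov's inequality shows that, outside a set of $\Pi$-measure $2^{23}\delta$,

$$\mathbb P_\theta(\text{the copy is not good})\le2^{-20}.\tag{18}$$

This probability is the same for all copies. Fix a $\theta$ satisfying (18); it has $\|\theta\|_1\le B$.

**Study of the dependence between copies.** The copies receive disjoint sets of rounds, so they are not independent. Let $Y^i$ record, round by round, either the arm and noise received by copy $i$ or the fact that it received nothing. The next lemma uses the duality between entropy subadditivity and Hölder-type inequalities [5].

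**Lemma 4** *For bounded nonnegative functions $f_i$,*

$$\mathbb E\prod_if_i(Y^i)\le\prod_i\big(\mathbb Ef_i(Y^i)^5\big)^{1/5}.$$

**Proof of Lemma 4** Consider a single round, with law $\mathsf P$, and let $\mathsf R$ be another law for its outcome. Let $q_i$ be the $\mathsf R$-probability that copy $i$ receives the round. Let $c_i$ be the divergence between the conditional laws of arm and noise under $\mathsf R$ and $\mathsf P$, given this event. Put $\psi(a,b)=a\log(a/b)-a+b\ge0$. Then

$$\mathrm{KL}(\mathsf R,\mathsf P)\ge\sum_i\big(\psi(q_i,\varepsilon)+q_ic_i\big),$$

while the marginals seen by copy $i$ satisfy

$$\mathrm{KL}(\mathsf R_i,\mathsf P_i)=\psi(q_i,\varepsilon)+\psi(1-q_i,1-\varepsilon)+q_ic_i.$$

For $a,b\le1$ we have $(a-b)^2/2\le\psi(a,b)\le(a-b)^2/b$. Since $\varepsilon\le1/2$, this gives $\psi(1-q_i,1-\varepsilon)\le4\psi(q_i,\varepsilon)$. Hence $\sum_i\mathrm{KL}(\mathsf R_i,\mathsf P_i)\le5\,\mathrm{KL}(\mathsf R,\mathsf P)$. The Gibbs variational formula now yields

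$$\log\mathbb E\prod_if_i=\sup_{\mathsf R}\Big\{\sum_i\mathbb E_{\mathsf R_i}\log f_i-\mathrm{KL}(\mathsf R,\mathsf P)\Big\}\le\frac15\sum_i\log\mathbb Ef_i^5.$$

For several rounds, apply this inequality to the last round conditionally on the others, and use induction. □

Apply Lemma 4 with $f_i$ equal to the conditional probability, given $Y^i$, that copy $i$ is not good. The internal draws of the copies are independent, and $f_i^5\le f_i$. By (18), any $l$ specified copies all fail to be good with probability at most $2^{-4l}$. The probability that at least half of the copies fail is therefore at most $2^m2^{-2m}\le1/n$.

**Conclusion.** Suppose that more than half of the copies are good. For each arm, the median prediction lies between the predictions of two good copies. Its error is thus at most the largest value of $\bar r_t$ among good copies.

The gap of the greedy arm is at most twice that value. It is therefore at most $\gamma_t$ for the copy attaining the maximum. The greedy rounds thus cost at most $mQ^{21}Z$ in total.

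Every gap is at most $2B$. Adding the exploration rounds and the failure event gives

$$R_n(\theta)\le2B\varepsilon_0n+mQ^{21}Z+2B.$$

Recall that $m\le6L$. By (10), the right-hand side is at most $Q^{23}\sqrt{Kn}/\Delta^2$ in case (i), and at most $Q^{23}K^{1/3}n^{2/3}$ in case (ii). The theorem follows from (16). □
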